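# On the Excess Risk for Transfer Learning from Finitely Many Small Sources: A Near-Minimax Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning from $n$ target samples and $K$ sources with $m$ i.i.d. samples each. An unknown set of at least $\gamma K$ sources lies within Kullback-Leibler (KL) divergence $\Delta$ of the target. The other source distributions are arbitrary. For every binary class of VC dimension $d$, fixed $\gamma\le 1/3$ and $K\ge2$, we show that the minimax expected excess risk is

$$
\min\Big\{1,\sqrt{\tfrac dn},\ \sqrt\Delta+\sqrt{\tfrac d{Km}}+\Big(\tfrac d{Km^2}\Big)^{1/4}+\tfrac1{\sqrt n}+\tfrac1{(nm^2)^{1/6}}+\tfrac1m\Big\}
$$

up to factors polylogarithmic in $Km$. The upper bound also holds for finite classes with any bounded loss. In particular, when $\Delta\le\epsilon^2$, polynomially many sources of size only $1/\epsilon$ give excess risk $\tilde O(\epsilon)$ with a number of target samples independent of $d$. No noise or central condition is needed. When $K/d$ and $n$ exceed fixed powers of $m$, we determine the risk up to constants depending only on $\gamma$.

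## I. Introduction

A transfer learning algorithm receives a small sample from the distribution on which it will be tested, together with data from other distributions. These other data often come from many small contributors, such as users, devices or clinics. Some contributors resemble the target, and the learner does not know which.

Wu, Manton, Aickelin and Zhu [1] bound the excess risk of weighted empirical risk minimization (ERM) in terms of mutual information and the divergence $D(\mu\|\mu')$ between source and target. They extend the bound to several sources and leave two questions open. The first is how to use the sources when the divergences are unknown, for which they offer the boosting heuristic InfoBoost. The second is to find lower bounds that decide when source data are useful.

We answer both questions, up to logarithmic factors, when the sources have equal size and a fixed fraction of them is close to the target. The difficulty is that $m$ samples determine the risk of even one hypothesis only to accuracy $m^{-1/2}$. This is also the accuracy obtained in general learning from untrusted batches [7], [9]. We show that a much smaller excess risk is possible with polynomially many sources.

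Our contributions are as follows.

1. For finite classes and bounded losses, we give a boosting-type learner that attains the rate in the abstract within a factor $C_\gamma\sqrt{\log(em)}$. It needs neither $\Delta$ nor the identity of the useful sources.
2. We prove that every term of the rate is necessary, within a factor $\log^{2/3}(eKm)$, for every binary class of VC dimension $d$, when $\gamma\le1/3$ and $K\ge2$.
3. When in addition $m\ge2$, $K\ge dm^{20}$ and $n\ge m^{13}$, we find the exact order. The error caused by the small size of the sources is $1/\big(m\sqrt{\min\{m,\log(K/d)\}}\big)$.

Section II reviews related work and Section III states the main results. Section IV gives consequences, Section V describes the algorithm, and Section VI concludes. The proofs are in the appendices.

## II. Literature Review

### A. Transfer learning with several sources

Bounds for selecting or weighting sources in terms of their distances to the target appear in [1]–[3]. If the useful sources were known, weighting them equally in the bound of [1] would give $O_\gamma(\sqrt\Delta+\sqrt{d/(Km)})$ for a class of size $2^d$.

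Hanneke and Kpotufe [4] and Hanneke and Xu [5] show that oracle rates cannot always be matched in multitask classification. Chakraborty and Maity [6] study the cost of adaptation in parameter estimation. Our fourth-root lower bound uses a mixture computation of the kind found in [6].

### B. Learning from batches and comparisons

Qiao and Valiant [7] introduced learning from adversarial batches. For a constant fraction of corrupted sources, Konstantinov et al. [8] obtain a residual error of order $\sqrt{d/m}$. Jain and Orlitsky [9] obtain $m^{-1/2}$ for VC classes when at least 60% of the batches are genuine. Their bad batches need not be i.i.d. We keep the assumption of [1] that every source is i.i.d., and Proposition 1 shows that our improvement depends on it. Selecting from a short list with trusted data follows Charikar, Steinhardt and Valiant [10].

The closest algorithmic work is that of Kong et al. [11] and Jain et al. [12] on linear regression. We borrow their observation that the product of two independent averages from one source has nonnegative expectation. They assume covariance bounds for all sources. Here the class has no linear structure and the other source distributions are unrestricted.

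For a population of $K$ coins tossed $m$ times each, the distribution of biases can be learned to accuracy $1/m$ with exponentially many coins. With polynomially many, the accuracy remains $m^{-1/2}$ up to logarithms [13], [14]. Our results show that target samples remove this exponential requirement for the purpose of learning.

### C. Techniques

We use the pinning argument of [15], [16], weight doubling as in [17], and a kernel version of collision testing [18]. Extrapolation in the collision rate is inspired by quantum query lower bounds [19], [20]. Theorem 3 uses a polynomial derived from a quantum algorithm [21]–[23], although all our learners are classical.

## III. Problem formulation and main results

Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss. Write $L_\nu(w)=\mathbb E_\nu\ell(w,Z)$ and

$$R_{\mu'}(w)=L_{\mu'}(w)-\inf_{w'\in\mathcal W}L_{\mu'}(w').$$

The learner receives $S'\sim\mu'^{\otimes n}$ and $S_k\sim\mu_k^{\otimes m}$ for $k=1,\dots,K$, all independent. We make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ depend only on $\gamma$. Throughout, $d,m,n\ge1$.

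**Definition 1.** Source $k$ is *useful* if $D(\mu_k\|\mu')\le\Delta$. A configuration $(\mu',\mu_1,\dots,\mu_K)$ is *admissible* if at least $\gamma K$ sources are useful. The minimax excess risk is

$$\mathcal E^*=\inf_{\text{learners}}\ \sup_{\text{admissible}}\mathbb E R_{\mu'}(W).$$

We denote the rate displayed in the abstract by $\Psi$.

### A. Upper bound on the excess risk

**Theorem 1.** Let $\gamma\in(0,1]$, $|\mathcal W|\le2^d$ and $\bar n=n/\log(em)$. There is a learner, using $\gamma$ but not $\Delta$, such that for every $\Delta$ and every admissible configuration,

$$
\mathbb E R_{\mu'}(W)\le C_\gamma\min\Big\{1,\sqrt{\tfrac dn},\ \sqrt\Delta+\sqrt{\tfrac d{Km}}+\Big(\tfrac d{Km^2}\Big)^{1/4}+\tfrac1{\sqrt{\bar n}}+\tfrac1{(\bar nm^2)^{1/6}}+\tfrac1m\Big\}.
$$

The proof is in Appendix C. For fixed $\gamma$, the running time is polynomial in $|\mathcal W|,K,m,n$.

### B. Lower bound and minimax rate

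**Theorem 2.** Let $\mathcal W$ be any binary class of VC dimension $d$, with the 0–1 loss. For $\gamma\le1/3$ and $K\ge2$,

$$\mathcal E^*\ge c\,\Psi/\log^{2/3}(eKm).$$

**Corollary 1.** Under the assumptions of Theorem 2,

$$c\,\Psi\log^{-2/3}(eKm)\le\mathcal E^*\le C_\gamma\,\Psi\log^{1/2}(eKm).$$

The proofs are in Appendices D and E.

**Remark 1.** The first two terms of the sum in $\Psi$ are the rate available when the useful sources are known. The other four are the price of not knowing them. For $\Delta=0$ and $K\ge dm^2$, the sum has three regimes.

| Target sample size | Order of the sum |
|---|---|
| $n\le m$ | $n^{-1/2}$ |
| $m\le n\le m^4$ | $(nm^2)^{-1/6}$ |
| $n\ge m^4$ | $1/m$ |

### C. Exact order for larger samples

Some logarithmic dependence on $K$ is unavoidable in Corollary 1, as the next result shows.

**Theorem 3.** In the setting of Theorem 2, suppose that $m\ge2$, $\Delta\le1$, $K\ge dm^{20}$ and $n\ge m^{13}$. Then, up to constants depending only on $\gamma$,

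$$
\mathcal E^*\asymp\min\Big\{\sqrt{\frac dn},\ \sqrt\Delta+\frac1{m\sqrt{\min\{m,\log(K/d)\}}}\Big\}.
$$

The proof is in Appendix E. The exponents 20 and 13 are not optimized.

## IV. Applications and Extensions

### A. How small the sources can be

Let $\Delta\le\epsilon^2$ and $1/\epsilon\le m\le1/\epsilon^2$. For a class of size $2^d$, Theorem 1 gives excess risk $O_\gamma(\epsilon)$ as soon as

$$K\ge\frac d{m^2\epsilon^4},\qquad n\ge\frac{\log(em)}{m^2\epsilon^6}.$$

At $m=1/\epsilon$, this requires $d/\epsilon^2$ sources and $O(\epsilon^{-4}\log(e/\epsilon))$ target samples.

Conversely, suppose that $\mathcal E^*\le\epsilon$ in the setting of Theorem 2, and that $\epsilon'=C\epsilon\log^{2/3}(eKm)<1$. Then either $n\ge d/\epsilon'^2$, so that the target sample alone gives $O(\epsilon')$, or

$$m\ge\frac1{\epsilon'},\qquad K\ge\frac d{m^2\epsilon'^4},\qquad n\ge\frac1{m^2\epsilon'^6}.$$

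### B. Other divergences

The upper bounds use only that $TV(\mu_k,\mu')\le\sqrt\Delta$ for useful sources. In the lower bounds, the useful sources also satisfy $\chi^2(\mu'\|\mu_k)\le\Delta$. All the results therefore hold with the reverse KL divergence, the squared Hellinger distance or $TV^2$ in Definition 1. The last two require no absolute continuity.

### C. Sources that are not i.i.d.

**Proposition 1.** In the setting of Theorem 2, allow each source that is not useful to supply a draw from an arbitrary law on $\mathcal Z^m$. Then the minimax risk is at least

$$c\min\big\{\sqrt{d/n},\ (m\log(eKm))^{-1/2}\big\}.$$

The proof is in Appendix D.

## V. The Algorithm

The algorithm uses the sources to produce a short list of hypotheses, from which the target sample selects one. It keeps weights on $\mathcal W$ and groups together hypotheses that look alike on a few sources.

If the hypotheses grouped with an optimal $w^*$ are good on average, one draw from each group gives the list. Otherwise $w^*$ differs from its group on every useful source. A second-moment score detects this difference and increases the weight of $w^*$. A screening step prevents the other sources from giving high scores to too many hypotheses.

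In this section and Appendices A and B, $|\mathcal W|\le2^d$ and $m\ge32$. Attach an independent uniform $u\in[0,1]$ to each sample and replace the loss by $\mathbf 1\{\ell(w,z)>u\}$. Then record each sample only through its vector of losses. Risks are unchanged and total variation does not increase. We may thus assume that losses are binary and $\mathcal Z$ is finite. Write $\ell_w=\ell(w,\cdot)$ and $b=\lfloor m/4\rfloor$.

### A. Screening a source

A *kernel* is a function $\kappa(z,z')=\langle\Phi(z),\Phi(z')\rangle$ with $\|\Phi\|\le1$. For independent $Z,Z'\sim\nu$, put

$$a(\nu)=\|\mathbb E_\nu\Phi\|^2=\mathbb E\kappa(Z,Z'),\qquad h(\nu)=\|\mathbb E_\nu\Phi\Phi^\top\|_F=\sqrt{\mathbb E\kappa(Z,Z')^2}.$$

**Definition 2.** Let $\eta\le m\epsilon^2$. An *$(\epsilon,\eta)$-screen* assigns to each kernel a statistic $\Gamma$ of $b$ samples whose mean $\omega(\nu)=\mathbb E_{\nu^{\otimes b}}\Gamma$ satisfies:

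- **(S1)** For every $\nu$, $\omega(\nu)\ge0$ and $\omega(\nu)a(\nu)\le C_0\epsilon^2$, where $C_0$ is absolute.
- **(S2)** $\omega(\nu)\ge1/2$ whenever $TV(\nu,q)\le\epsilon/2$ for some $q$ with $a(q)\le\epsilon^2$ and $h(q)\le\eta$.

**Lemma 1.**

(a) For $1/m\le\epsilon\le1$, there is a $\{0,1\}$-valued $(\epsilon,m\epsilon^2)$-screen.

(b) There is an absolute $r_0$ such that, for $r_0\le r\le m$ and $1/(m\sqrt r)\le\epsilon\le1/m$, there is an $(\epsilon,\epsilon^3)$-screen with $|\Gamma|\le e^{r/10}$.

### B. Constructing the list

Fix a screen from Lemma 1. Set

$$A=100(C_0+3)/\gamma,\qquad j=\lceil C_\gamma\max\{1,\eta^{-2}\}\rceil,$$

with $C_\gamma$ large. Let $G=j$ for screen (a), and $G=j+\lceil e^{r/5}\epsilon^{-4}\rceil$ for screen (b).

**Algorithm 1.** Form $T=\lfloor K/G\rfloor$ disjoint groups of $G$ sources. From each source take four disjoint parts $S_k^1,\dots,S_k^4$ of size $b$. Give every hypothesis weight one. In round $t$, let $\rho_t$ be the normalized weights and use group $t$ as follows.

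1. Choose $j$ of its sources uniformly at random as *probes*. The *signature* of $w$ lists, for each probe $k$, its loss on the first point of $S_k^1$ and its empirical risk on $S_k^1$. Hypotheses with equal signatures form a *cell*.
2. Define
$$\phi_w=\ell_w-\mathbb E_{\rho_t}[\ell_W\mid W\in\mathrm{cell}(w)],\qquad \kappa(z,z')=\mathbb E_{\rho_t}[\phi_W(z)\phi_W(z')].$$
3. With the screen for $\kappa$, and with $\hat\phi_w(S)$ the average of $\phi_w$ over $S$, compute
$$V(w)=\frac1G\sum_{k\in\text{group }t}\Gamma(S_k^2)\,\hat\phi_w(S_k^3)\,\hat\phi_w(S_k^4).$$
4. Double the weight of every $w$ with $V(w)\ge2A\epsilon^2$.

Finally, repeat the following $\lceil(128/\gamma)\log m\rceil$ times. Pick a uniform round $t$ and draw one hypothesis from $\rho_t$ conditioned on each of its cells. Return the set $\mathcal L$ of all hypotheses drawn.

**Proposition 2.** Suppose that $K\ge C_\gamma G(d+\log m)$, with $C_\gamma$ large enough. Then $\log|\mathcal L|\le C_\gamma j\log m$. If at least $\gamma K$ sources satisfy $TV(\mu_k,\mu')\le\epsilon/4$, then

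$$\mathbb E\min_{w\in\mathcal L}R_{\mu'}(w)\le C_\gamma\epsilon.$$

Lemma 1 and Proposition 2 are proved in Appendices A and B.

## VI. Concluding remarks

For a fixed fraction $\gamma\le1/3$ of useful sources, we determined how the excess risk of a VC class depends on the number of sources, their size, their divergence and the target sample size, up to logarithmic factors.

Three questions remain. We do not know the exact logarithms outside the range of Theorem 3, and these factors become substantial when $K$ is exponentially large. We have not optimized the dependence on $\gamma$. Finally, Algorithm 1 enumerates the class, so it is not an efficient method for exponentially large classes.

## Appendix A: Proof of Lemma 1

**Lemma 2.** Let $u\ge1$, and let $Z_1,\dots,Z_s,Z'_1,\dots,Z'_s$ be i.i.d. from $\nu$. Set

$$U_1=\sum_{i,l}\kappa(Z_i,Z'_l),\qquad U_2=\sum_{i,l}\kappa(Z_i,Z'_l)^2,\qquad \mathcal A=\{U_1\le u,\ U_2\le u^2\}.$$

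With $a=a(\nu)$ and $h=h(\nu)$,

$$\mathbb P(\mathcal A^c)\le\frac{2(s^2a+sh)^2}{u^2},\qquad \mathbb P(\mathcal A)\le C\sqrt{\frac u{s^2a}}.$$

*Proof.* For symmetric $f$,

$$\operatorname{Var}\sum_{i,l}f(Z_i,Z'_l)\le s^2\mathbb Ef^2+2s^3\,\mathbb E\big(\mathbb E[f(Z,Z')\mid Z]\big)^2. \tag{1}$$

Since $\mathbb E\langle\Phi(Z),\mathbb E\Phi\rangle^2\le ha$, this gives $\operatorname{Var}U_1\le s^2h^2+2s^3ha$. Hence $\mathbb EU_1^2\le(s^2a+sh)^2$. Also $\mathbb EU_2=s^2h^2$. Markov's inequality gives the first bound.

For the second, put $\lambda=\sqrt{s^2a/u}$. We may assume $\lambda\ge4$. Call $z$ *heavy* if $s\,\mathbb E\kappa(z,Z')^2\ge\lambda u^2$.

For heavy $z$, the sum $\sum_l\kappa(z,Z'_l)^2$ has variance at most its mean. It is therefore at most $u^2$ with probability at most $4/\lambda$. Applying this to the first heavy point of each half gives

$$\mathbb P(\mathcal A,\ \text{some sample is heavy})\le8/\lambda.$$

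If $s\nu(\text{heavy})\ge\lambda/2$, no sample is heavy with probability at most $e^{-\lambda}$, and we are done.

Otherwise, set $\Phi$ to zero on heavy points, and mark the resulting quantities with a tilde. Then $s\sqrt{\tilde a}\ge\lambda\sqrt u-\lambda/2$, so $\mathbb E\tilde U_1\ge\lambda^2u/4$. When no sample is heavy, $U_i=\tilde U_i$. Let $y=\mathbb E\tilde U_2=s^2\tilde h^2$. By (1) and the definition of heavy points,

$$\operatorname{Var}\tilde U_2\le y+2\lambda u^2y\le3\lambda u^2y.$$

If $y\ge\lambda^2u^2$, Chebyshev's inequality gives $\mathbb P(\tilde U_2\le u^2)\le12/\lambda$. If $y<\lambda^2u^2$, then

$$\operatorname{Var}\tilde U_1\le\lambda^2u^2+2\lambda u\,\mathbb E\tilde U_1,$$

and so $\mathbb P(\tilde U_1\le u)\le48/\lambda$. ∎

*Proof of Lemma 1(a).* Take $s=\lfloor m/32\rfloor\ge m/64$ and $u=(64s\epsilon)^2\ge1$. Let $\Gamma$ indicate that two independent copies of $\mathcal A$ both occur. This uses at most $m/8$ samples. Squaring the second bound of Lemma 2 gives (S1).

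Under the hypothesis of (S2), the triangle inequality gives $\sqrt{a(\nu)}\le2\epsilon$ and $h(\nu)\le m\epsilon^2+\epsilon\le128s\epsilon^2$. The first bound of Lemma 2 then gives $\omega(\nu)\ge0.99$. ∎

Part (b) needs two tools. The first follows from the quantum walk algorithm for finding a related pair [21], [22] and the polynomial method [23].

**Fact.** Let $\Sigma$ be a finite set with a symmetric relation, and let $N\ge2$. There is $f:\Sigma^N\to[0,1]$ that equals 1 if no two entries at distinct positions are related, and is at most $1/8$ otherwise. It is a linear combination of functions of at most $CN^{2/3}$ coordinates each.

The second is polarization. For $x\in\Sigma^Q$, let $\hat P_J$ be the empirical law of $(x_i)_{i\in J}$. By inclusion–exclusion, the symmetrization of the point mass at $x$ is

$$\operatorname{sym}\delta_x=\sum_{\emptyset\ne J\subseteq[Q]}c_J\hat P_J^{\otimes Q},\qquad c_J=(-1)^{Q-|J|}\frac{|J|^Q}{Q!},\qquad \sum_J|c_J|\le(2e)^Q. \tag{2}$$

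*Proof of Lemma 1(b).* Let $s=\lfloor m/r\rfloor$ and let $c_1$ be a small absolute constant. Let $N=2^I$ be the largest power of two with $M:=sN\le c_1/\epsilon$. For $r_0$ large, $2\le N\le2c_1r^{3/2}$. Also $M\ge c_1/(2\epsilon)$.

Let $\Sigma=\mathcal Z^s$. Call two blocks related if $|\kappa(z,z')|>M^{-2}$ for some $z$ in one and $z'$ in the other. For $0\le i<I$, take $f_i$ from the Fact for $N/2^i$ blocks. Let $p_i(P)$ be its mean when the blocks are i.i.d. from $P$.

The product $\prod_ip_i(P)$ is a polynomial in $P$ of degree at most some $Q\le CN^{2/3}\le r/20$. It lies in $[0,1]$ for every law $P$ on $\Sigma$. Write it as $\mathbb E_{P^{\otimes Q}}\psi$ with $\psi$ symmetric. By (2), $|\psi|\le(2e)^Q\le e^{r/10}$.

Let $\Gamma$ be the product of $\psi$ and the screen of part (a) with parameter $1/m$, evaluated on disjoint samples. This uses at most $m/20+m/8\le b$ samples. If $\omega_0$ is the mean of the second factor, then

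$$\omega(\nu)=\omega_0(\nu)\prod_ip_i(\nu^{\otimes s})\in[0,1].$$

For (S1), suppose that $N/2^i$ blocks contain no related pair. Then $\mathcal A$ holds with $u=1$ and halves of size $M/2^{i+1}$. By Lemma 2, $p_i\le1/4$ whenever $2^i\le x:=cM\sqrt{a(\nu)}$. Hence $\prod_ip_i\le\max\{N^{-2},x^{-2}\}$. Since $\omega_0a\le C/m^2$,

$$\omega(\nu)a(\nu)\le\frac C{N^2m^2}+\frac C{M^2}\le C\epsilon^2.$$

For (S2), couple samples from $\nu$ with samples from $q$. Markov's inequality gives $q^{\otimes2}(|\kappa|>M^{-2})\le M^4\epsilon^6$. Therefore

$$1-p_i\le2^{-i}(M\epsilon+M^6\epsilon^6)\le2^{1-i}c_1,$$

and $\omega(\nu)\ge0.99(1-4c_1)\ge1/2$. ∎

## Appendix B: Proof of Proposition 2

Each round has at most $(2(b+1))^j\le m^j$ cells, which gives the bound on $|\mathcal L|$.

Call a source *good* if it is within total variation $\epsilon/4$ of $\mu'$. Any two mixtures of good sources are within $\epsilon/2$ of each other. Call a round *rich* if its group contains at least $\gamma G/4$ good sources. Since $T\ge2/\gamma$, the groups contain at least $\gamma GT/2$ good sources in total. So at least $\gamma T/4$ rounds are rich.

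In Steps 1–3 we condition on the earlier rounds and write $\rho=\rho_t$.

**Step 1: good sources pass the screen.** We claim that in a rich round, with probability at least $0.9$, every good source has $\omega(\mu_k)\ge1/2$.

By Chebyshev's inequality, the number $g$ of good probes is at least $\gamma j/8$ with probability at least $0.98$. Condition on such a set of probes. Put the good ones in uniformly random order, and let $Z_1,\dots,Z_g$ be their first points. Draw $W\sim\rho$ independently, and define

$$Y_l=\ell_W(Z_l),\qquad \kappa_i(z,z')=\mathbb E_\rho\operatorname{Cov}\big(\ell_W(z),\ell_W(z')\mid Y_1,\dots,Y_i\big).$$

For fixed points, Pinsker's and Jensen's inequalities give

$$\kappa_i(Z_{i+1},Z_g)^2\le\tfrac18I(Y_{i+1};Y_g\mid Y_1,\dots,Y_i).$$

By the chain rule, these mutual informations sum to at most $\log2$ over $0\le i\le g-2$. Thus some fixed $i<g/2$ has $\mathbb E\kappa_i(Z_{i+1},Z_g)^2\le1/g$.

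Let $q$ be the average of the last $g-i$ good probe distributions. Given the first $i$ probes and their points, $(Z_{i+1},Z_g)$ comes from two distinct, uniformly chosen remaining probes. A draw from $q\otimes q$ uses the same probe twice with probability at most $2/g$. Hence $\mathbb E\,\mathbb E_{q\otimes q}\kappa_i^2\le3/g$.

The cells refine the partition by $(Y_1,\dots,Y_i)$. By the law of total covariance, $0\preceq\kappa\preceq\kappa_i$ as matrices. The Frobenius norm is monotone on positive semidefinite matrices, so

$$\mathbb Eh(q)^2\le3/g.$$

Next, $a(q)=\mathbb E_\rho\operatorname{Var}(L_q(W)\mid\text{cell})$. The average empirical risk over the good probes is constant on cells. For each $w$, its mean is within $\epsilon/2$ of $L_q(w)$ and its variance is at most $1/(gb)$. Therefore

$$\sqrt{a(q)}\le\epsilon/2+\xi,\qquad\text{where }\mathbb E\xi^2\le1/(gb).$$

Because $\eta\le m\epsilon^2$, we have $\max\{1,\eta^{-2}\}\ge1/(m\epsilon^2)$. By the choice of $j$ and Markov's inequality, $h(q)\le\eta$ and $a(q)\le\epsilon^2$ with conditional probability at least $0.95$. The claim follows from (S2).

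**Step 2: little weight is doubled in any round.** Let $\mathcal F$ be generated by the past, the probes and the samples $S_k^1$. For screen (a), also include the samples $S_k^2$, and set $\omega_k=\Gamma(S_k^2)$. For screen (b), set $\omega_k=\omega(\mu_k)$. Then

$$v(w):=\mathbb E[V(w)\mid\mathcal F]=\frac1G\sum_k\omega_k(\mathbb E_{\mu_k}\phi_w)^2.$$

Every summand is nonnegative. The conditional variance of $V(w)$ is at most $2v(w)/(Gb)+1/(Gb^2)$ for screen (a), and at most $e^{r/5}/G$ for screen (b). In both cases,

$$\operatorname{Var}(V(w)\mid\mathcal F)\le2\epsilon^2v(w)+\epsilon^4. \tag{3}$$

Chebyshev's inequality, applied when $v(w)\le A\epsilon^2$, gives

$$\mathbb P(w\text{ is doubled}\mid\mathcal F)\le\frac{v(w)}{A\epsilon^2}+\frac3A.$$

By (S1),

$$\mathbb E\,\mathbb E_\rho v(W)=\frac1G\sum_k\mathbb E[\omega(\mu_k)a(\mu_k)]\le C_0\epsilon^2.$$

The expected $\rho$-mass of doubled hypotheses is thus at most $(C_0+3)/A=\gamma/100$.

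**Step 3: a rich round makes progress.** Let $w^*$ minimize $L_{\mu'}$, and put

$$e_t=\mathbb E_\rho[R_{\mu'}(W)\mid W\in\mathrm{cell}(w^*)]=-\mathbb E_{\mu'}\phi_{w^*}.$$

Call the round *successful* if $e_t\le B\epsilon$, where $B=16\sqrt{A/\gamma}$.

In a rich round, $G^{-1}\sum_{k\text{ good}}\omega_k\ge\gamma/16$ with probability at least $0.8$. This follows from Step 1, together with Chebyshev's inequality for screen (a). Suppose this event holds and the round is not successful. Then

$$v(w^*)\ge\frac\gamma{16}(e_t-\epsilon/2)^2\ge4A\epsilon^2.$$

By (3), $w^*$ is then doubled with conditional probability at least $1-3/A$. So, with probability at least $1/2$, a rich round is successful or doubles $w^*$.

**Step 4: counting rounds.** Let $N^*$ be the number of times $w^*$ is doubled. By Step 2, the expected final total weight is at most $2^de^{\gamma T/100}$. Hence

$$\mathbb P(N^*\ge\gamma T/32)\le2^de^{\gamma T/100}\,2^{-\gamma T/32}\le2^de^{-\gamma T/100}.$$

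By Step 3 and comparison with a binomial variable, at least $\gamma T/16$ rounds are successful or double $w^*$, except with probability $e^{-\gamma T/32}$. The assumption on $K$ therefore ensures that at least $\gamma T/32$ rounds are successful, except with probability $m^{-2}$.

On that event, each final repetition draws a hypothesis with excess risk at most $2B\epsilon$ with probability at least $\gamma/64$. All repetitions fail with probability at most $m^{-2}$. The expected minimum is at most $2B\epsilon+2m^{-2}$, and $\epsilon\ge m^{-3/2}$. ∎

## Appendix C: Proof of Theorem 1

If $m<32$, $n=1$ or $d<\log m$, ERM on the target sample already satisfies the bound. Assume otherwise.

We build a list from the sources and add the ERM solution for half of $S'$. We then run ERM over the list on the other half. This selection costs at most $C\sqrt{\log(2|\mathcal L|)/n}$ in expectation. Since $\mathcal L\subseteq\mathcal W$, the risk is always at most $C\sqrt{d/n}$.

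Let $C_1$ be a large constant depending on $\gamma$. Suppose first that $K\ge C_1d$, and set

$$\epsilon_0=\Big(\frac{C_1d}{Km^2}\Big)^{1/4}+\frac1{(\bar nm^2)^{1/6}}+\frac1m.$$

Run Algorithm 1 with screen (a) for every $\epsilon=2^i\epsilon_0\le1$, $i\ge0$, and merge the lists. Each run has

$$G=j\le C_\gamma\max\{1,(m\epsilon_0^2)^{-2}\}\le C_\gamma K/(C_1d),$$

so Proposition 2 applies. There are at most $1+\log_2m$ runs. The selection cost is at most

$$\frac{C_\gamma}{\sqrt{\bar n}}\Big(1+\frac1{m\epsilon_0^2}\Big)\le C_\gamma\Big(\frac1{\sqrt{\bar n}}+\epsilon_0\Big).$$

Let $\epsilon_1=\max\{\epsilon_0,4\sqrt\Delta\}$. If $\epsilon_1>1/2$, nothing remains to prove. Otherwise one run has $\epsilon_1\le\epsilon\le2\epsilon_1$. By Pinsker's inequality and Proposition 2, the best hypothesis in its list has expected excess risk at most $C_\gamma\epsilon_1$.

Now suppose that $K<C_1d$. Cut each source into $k=\lceil C_1d/K\rceil$ independent sources of size $m'=\lfloor m/k\rfloor$. If $m'<32$, then $d/(Km)\ge c_\gamma$ and target ERM suffices. Otherwise $m'\ge c_\gamma Km/d$. The useful fraction is unchanged, so the first case applies. Since $(\bar nm'^2)^{-1/6}\le\bar n^{-1/2}+m'^{-1/2}$, it gives risk at most $C_\gamma(\sqrt\Delta+\bar n^{-1/2}+m'^{-1/2})$, as required. ∎

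## Appendix D: Proofs of Theorem 2 and Proposition 1

### 1. Reduction to an information bound

Fix $p\le d$ shattered points. For $\theta\in\{\pm1\}^p$ and $|x|\le1$, define

$$\mu_{\theta,x}(i,y)=\frac{1+xy\theta_i}{2p},\qquad (i,y)\in[p]\times\{\pm1\}.$$

Let $\mu_0$ be the uniform law. The target is $\mu_{\theta,\epsilon}$, with $\theta$ uniform. The excess risk of a classifier is $\epsilon$ times the fraction of coordinates on which it differs from $\theta$.

Given $\theta$, generate the sources independently by a common rule under which each is useful with probability at least $0.9$. Let $P_\theta$ be the law of one source sample, and let $I_0=I(\theta;S_1)$. Then

$$n\epsilon^2+KI_0\le p/50\quad\Longrightarrow\quad\mathcal E^*\ge\epsilon/4. \tag{4}$$

Indeed, $\sum_iI(\theta_i;\text{data})\le I(\theta;\text{data})\le n\epsilon^2+KI_0$. By Pinsker's and Jensen's inequalities, the expected fraction of wrong coordinates is at least $0.4$. By Markov's inequality, the configuration is inadmissible with probability at most $0.15$.

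Suppose also that $P_\theta(z^m)$ depends only on the coordinates of $\theta$ that occur in $z^m$, and that $\|P_\theta-P_0\|_1\le\delta$ for a fixed $P_0$. Then

$$I_0\le2m\delta. \tag{5}$$

To see this, let $\bar P=\mathbb E_\theta P_\theta$. We have $P_\theta\le2^m\bar P$ and $\|P_\theta-\bar P\|_1\le2\delta$. Now use $x\log x-x+1\le|x-1|\max\{1,\log x\}$.

### 2. The first four terms

In each case, take $\epsilon=c\min\{1,\sqrt{d/n},\text{the term}\}$.

- **The term $\sqrt\Delta$.** Every source is $\mu_0$. Then $D(\mu_0\|\mu_{\theta,\epsilon})\le\epsilon^2$ and $I_0=0$.
- **The term $\sqrt{d/(Km)}$.** Every source equals the target, and $I_0\le m\epsilon^2$.
- **The term $(d/(Km^2))^{1/4}$.** The previous term dominates unless $K\ge d$. For $K\ge d$, use $\mu_{\theta,X}$, where $X=\epsilon$ with probability $0.9$ and $X=-9\epsilon$ otherwise. With $X'$ an independent copy, $\mathbb EX=0$ and $m|XX'|\le1$ give
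$$I_0\le\chi^2(P_\theta\|\mu_0^{\otimes m})=\mathbb E(1+XX')^m-1\le81m^2\epsilon^4.$$
- **The term $n^{-1/2}$.** Take $p=1$ and divide the sources as evenly as possible between the two targets, independently of $\theta$. Both configurations are admissible because $\lfloor K/2\rfloor\ge K/3$. The argument for (4) applies with no information from the sources.

### 3. Hiding the target among random sources

For $0<t\le1/16$, let $\Pi_t$ be the Dirichlet law on distributions over $[p]\times\{\pm1\}$ with all parameters equal to $1/(pt)$. It does not depend on $\theta$.

Fix $\theta$ and put $\mathcal Z^\pm=\{(i,\pm\theta_i):i\in[p]\}$. Under $\Pi_t$,

$$\nu=\tfrac{1+X}2\nu^++\tfrac{1-X}2\nu^-,$$

where $X,\nu^+,\nu^-$ are independent and $\nu^\pm$ is Dirichlet on $\mathcal Z^\pm$. The density of $X$ is proportional to $(1-x^2)^{1/t-1}$. It is at least $c/\sqrt t$ on $|x|\le2\sqrt t$.

Let $\Lambda_t^x$ be the law obtained by replacing $X$ with $x+\sqrt t\,Y$, where $Y$ has density $(1-|y|)_+$. This density is 1-Lipschitz, so for $\epsilon\le\sqrt t$,

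$$|\Lambda_t^\epsilon-\Lambda_t^0|\le C\frac\epsilon{\sqrt t}\,\Pi_t. \tag{6}$$

Define $F_x(t)=\int\nu^{\otimes m}\,d\Lambda_t^x(\nu)$.

**Lemma 3.** Let $x^2\le1/(2m)$. Then $F_x$ extends analytically to a neighborhood of the complex disc $|t|\le1/(2m)$, with $F_x(0)=\mu_{\theta,x}^{\otimes m}$. On this disc,

$$\|F_x(t)\|_1\le e^{1+4m^2|t|}.$$

If $|t|\le1/(72m\sqrt p)$, then $\|F_x(t)\|_1\le5e$.

*Proof.* The law of $k$ draws from $\nu^\pm$ is the Pólya urn

$$\mathsf P_k(i_1,\dots,i_k)=\prod_{l=1}^k\frac{1/p+t\,\#\{l'<l:i_{l'}=i_l\}}{1+(l-1)t}.$$

Consider a sequence with $m_\pm$ entries in $\mathcal Z^\pm$. Its mass under $F_x(t)$ is the product of the two urn masses and

$$\mathbb E\Big[\big(\tfrac{1+X}2\big)^{m_+}\big(\tfrac{1-X}2\big)^{m_-}\Big],\qquad X=x+\sqrt t\,Y.$$

This expectation is a polynomial in $t$, since $Y$ is symmetric. Analyticity and the value at zero follow.

For complex $X$, $(|1+X|+|1-X|)/2\le\sqrt{1+|X|^2}$. Here $|X|^2\le2/m$, so

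$$\|F_x(t)\|_1\le e\max_{k\le m}\|\mathsf P_k\|_1^2.$$

Summing over one coordinate at a time gives

$$\|\mathsf P_k\|_1\le\prod_{l<k}\frac{1+l|t|}{1-l|t|}\le e^{2m^2|t|},$$

which proves the first bound.

For the second, write $g=p^k\mathsf P_k=\sum_{J\subseteq[k]}g_J$ for the orthogonal Hoeffding decomposition under the uniform law. If $|J|=s$, then $g_J$ is obtained from $p^s\mathsf P_s$ by centering every coordinate. This holds for positive $t$ by exchangeability, and hence for complex $t$.

Expand the numerator of $p^s\mathsf P_s$, which is

$$\prod_{l\le s}\Big(1+pt\sum_{l'<l}\mathbf 1\{i_{l'}=i_l\}\Big).$$

Its terms correspond to distinct forests on $s$ vertices. A term with $u$ edges has $L^2$ norm $(|t|\sqrt p)^u$. Centering is a contraction and annihilates terms with an isolated vertex, so only $u\ge s/2$ contributes. For such $u$, there are at most $(es^2/2u)^u\le(3s)^u$ forests. The denominator has modulus at least $2^{-s}$. Hence

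$$\|g_J\|_2\le2^{s+1}(3s|t|\sqrt p)^{s/2}.$$

Using $\binom ks\le(3m/s)^s$, we conclude that

$$\|\mathsf P_k\|_1^2\le\|g\|_2^2\le1+4\sum_{s\ge1}(36m|t|\sqrt p)^s\le5.\qquad∎$$

Now fix an integer $r\ge1$ and $t_0\le1/(16m)$. Put $t_1=t_0/(4r^2)$. For a polynomial $f$ of degree at most $r$, Markov's polynomial inequality states that $\|f'\|_{[0,t_0]}\le(2r^2/t_0)\|f\|_{[0,t_0]}$. It implies $|f(0)|\le2\|f\|_{[t_1,t_0]}$. By Hahn–Banach, there is a signed measure $\sigma$ on $[t_1,t_0]$ with $\|\sigma\|\le2$ and $\int f\,d\sigma=f(0)$ for all such $f$.

If $\|F_x\|_1\le M$ on $|t|\le4t_0$, Cauchy's estimates for its Taylor remainder give

$$\Big\|F_x(0)-\int F_x\,d\sigma\Big\|_1\le M4^{-r}. \tag{7}$$

Let $\bar\Pi=\|\sigma\|^{-1}\int\Pi_t\,d|\sigma|$. For $\epsilon\le c\sqrt{t_0}/r$, draw each source distribution from

$$\pi_\theta=0.9\,\delta_{\mu_{\theta,\epsilon}}+0.1\,\bar\Pi-0.9\int(\Lambda_t^\epsilon-\Lambda_t^0)\,d\sigma(t).$$

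The last term has total mass zero. By (6), its absolute value is at most $0.05\bar\Pi$. So $\pi_\theta$ is a probability measure that gives mass at least $0.9$ to the target. By (7),

$$\|P_\theta-P_0\|_1\le\delta:=2M4^{-r},\qquad P_0=0.9\,\mu_0^{\otimes m}+0.1\int\nu^{\otimes m}d\bar\Pi.$$

The formula for $F_x$ shows that $P_\theta(z^m)$ depends only on the coordinates of $\theta$ in $z^m$. Thus (5) applies.

### 4. The sixth-root term

Take $r=\lceil C\log(eKm)\rceil$ and

$$\epsilon=c\min\{\sqrt{d/n},\,(nm^2r^4)^{-1/6}\},\qquad p=\lceil100n\epsilon^2\rceil\le d.$$

If $100n\epsilon^2\le1$, the lower bound $c/\sqrt n$ already gives $\mathcal E^*\ge c\epsilon$. Otherwise $p\le200n\epsilon^2$. Choose $t_0=1/(288m\sqrt p)$, so that $M=5e$ is valid. Then $\epsilon$ is at most a sufficiently small multiple of $\sqrt{t_0}/r$, and (5) gives $KI_0\le1/100$. By (4), $\mathcal E^*\ge\epsilon/4$.

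### 5. The last term

Take $p=d$ and

$$r=\min\{12m,\ \lceil\log_2(1200m(1+K/d))\rceil\},\qquad t_0=\frac r{192m^2}.$$

Lemma 3 allows $M=e^{1+r/12}$, so $\delta\le6\cdot2^{-r}$. We claim that

$$\mathcal E^*\ge c\min\Big\{\sqrt{\frac dn},\ \frac1{m\sqrt r}\Big\}. \tag{8}$$

Take $\epsilon$ to be a small multiple of this minimum. If $r<12m$, then (5) gives $KI_0\le d/100$, and (4) proves the claim.

If $r=12m$, we remove the error entirely. The signed measure $e_\theta=P_\theta-P_0$ is symmetric and has total mass zero. Each of its values depends on at most $m$ coordinates of $\theta$, so $|e_\theta|\le2^m\mathbb E_{\theta'}|e_{\theta'}|$.

Applying (2) to each point mass, we can write $e_\theta=\int\nu^{\otimes m}d\lambda_\theta$ with $|\lambda_\theta|\le\bar\lambda$. Here $\bar\lambda$ does not depend on $\theta$, and $\|\bar\lambda\|\le(4e)^m\delta\le0.05$. Replace $\pi_\theta$ by

$$\pi_\theta-\lambda_\theta+\bar\lambda-\|\bar\lambda\|\,\bar\Pi.$$

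This is again a probability measure with mass at least $0.9$ on the target. Its sample law does not depend on $\theta$. Hence $I_0=0$, and (8) follows.

Taking the largest of the six lower bounds proves Theorem 2. ∎

### 6. Proof of Proposition 1

Take $p=d$. Let $Q_\theta$ be the normalized positive part of $10\mu_0^{\otimes m}-9\mu_{\theta,\epsilon}^{\otimes m}$, and use

$$P_\theta=0.9\,\mu_{\theta,\epsilon}^{\otimes m}+0.1\,Q_\theta.$$

The negative part is supported where $\epsilon\sum_ly_l\theta_{i_l}>0.1$. If $m\epsilon^2\le0.05$, Hoeffding's inequality bounds its mass by $9e^{-c/(m\epsilon^2)}$. The same quantity bounds $\|P_\theta-\mu_0^{\otimes m}\|_1$. Apply (5) and (4) with $\epsilon=c\min\{\sqrt{d/n},(m\log(eKm))^{-1/2}\}$. ∎

## Appendix E: Proofs of Corollary 1 and Theorem 3

Target ERM attains $C\min\{1,\sqrt{d/n}\}$, which settles the case $m=1$. A minimax learner may know $\Delta$ and use whichever procedure has the better bound. It therefore suffices to attain the part of each rate that involves the sources.

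Use the first half of every source to choose one classifier for each labeling of those points. By Sauer's lemma, the resulting class has size at most $2^{d'}$, where $d'\le Cd\log(e+Km/d)$.

The representative of a nearly optimal classifier has the same empirical risk as that classifier on the samples from useful sources. The VC uniform convergence bound for independent samples shows that passing to this finite class costs at most

$$2\sqrt\Delta+C_\gamma\sqrt{d/(Km)}$$

in expectation. Applying Theorem 1 to the second halves gives the upper bound in Corollary 1. Its lower bound is Theorem 2.

For Theorem 3, put $r=\min\{m,\log(K/d)\}$. The lower bound follows from (8) and the bound for $\sqrt\Delta$ in Appendix D.

For the upper bound, pass to the same finite class. Halving $m$ and dividing $r$ by three changes only constants, so we keep the same letters. The assumption on $K$ gives

$$K/d'\ge c(K/d)^{0.9}\ge c\,m^{10}e^{0.4r}.$$

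Let $\epsilon=\max\{4\sqrt\Delta,\,1/(m\sqrt r)\}$. If $\epsilon>1/m$, or if $r$ is below a large constant depending on $\gamma$, Theorem 1 gives risk at most $C_\gamma(\sqrt\Delta+1/m)\le C_\gamma\epsilon$.

Otherwise, run Algorithm 1 with screen (b). Since $\epsilon\ge m^{-3/2}$, we have $j\le C_\gamma\epsilon^{-6}$ and $G\le C_\gamma m^9e^{r/5}$. The hypothesis of Proposition 2 therefore holds. Selecting from the list on the target sample costs at most

$$C_\gamma\sqrt{\epsilon^{-6}\log m/n}\le C_\gamma\epsilon,$$

because $n\ge m^{13}$. ∎
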